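# SHARP RECOVERY BOUNDS AND EXACT-PENALTY THRESHOLDS FOR SINKHORN-REPARAMETERIZED QUADRATIC ASSIGNMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A soft assignment produced by finitely many Sinkhorn cycles is neither integral nor, in general, doubly stochastic. The analysis of Sinkhorn-Reparameterized Primal-Dual Optimization (SRPD) bounds its greedy decoding error by $4n$ times its quadratic integrality violation, and deduces an exact-penalty threshold for the quadratic assignment problem (QAP). We determine the optimal recovery constants. At every finite depth, the constant is exactly $2n$ for the quadratic violation and an explicit quantity asymptotic to $2n/\log n$ for binary entropy. We then remove the dimension: a violation formed from the last two normalizations controls the same error with the optimal constant $3$. Finally, we show that rounding guided by the objective pays for fractionality at the geometric mean of the gradient and interaction bounds. For instances with bounded coefficients, the previous finite-Sinkhorn threshold has order $n^3$. We prove that the worst-case order is $n^2$ for the quadratic penalty, $n^2/\log n$ for entropy, $n$ for the new violation, and $\sqrt n$ when the row residual is charged separately. The last order also holds over the Birkhoff polytope, where the Lipschitz threshold has order $n$.

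## 1 INTRODUCTION

Continuous methods for QAP search over soft assignments and round them to permutations. Their justification depends on two quantities: the loss incurred by rounding, and the penalty weight at which the continuous and discrete optima agree.

SRPD (Anonymous, 2026) generates a soft assignment $X$ by $K$ Sinkhorn cycles and decodes it greedily into a permutation $P_G(X)$. Theorem 4.1 of that paper states that

$$\|X-P_G(X)\|_1\le 4nQ(X),\qquad Q(X):=\sum_{i,j}X_{ij}(1-X_{ij}).$$

Its Theorem 4.2 converts this estimate into exact penalization. The analysis leaves open whether the factor $n$ is necessary, whether another violation avoids it, and how large the penalty must be. We answer these three questions.

- **Optimal recovery constants.** We find the best constant for both violations used by SRPD, for all $n\ge3$ and all finite $K$. For an arbitrary concave violation, we find it within a factor $1+1/(n(n-2))$. The lower bounds hold for every decoder.
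- **Dimension-free recovery.** Taking one factor in $Q$ from the preceding row normalization reduces the constant from $4n$ to $3$. The Sinkhorn map and the decoder are unchanged.
- **Square-root penalization.** We prove a rounding inequality that charges infeasibility and fractionality separately. Its fractionality coefficient has optimal order, and it improves the worst-case threshold even for doubly stochastic matrices.

Table 1 compares the thresholds on *normalized instances*. These have flows and distances bounded by $1$ and linear costs bounded by $n$ in absolute value, so both parts of the objective have scale $n^2$.

Table 1: Integrality weight for exact penalization on normalized instances. Previous bounds are from Anonymous (2026, Theorems 4.2 and A.10). Each new entry has a matching worst-case lower bound.

| Formulation | Previous | This paper |
|---|---|---|
| Finite Sinkhorn, quadratic violation | $O(n^3)$ | $\Theta(n^2)$ |
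| Finite Sinkhorn, entropy violation | $O(n^3)$ | $\Theta(n^2/\log n)$ |
| Finite Sinkhorn, cross violation | – | $\Theta(n)$ |
| Finite Sinkhorn, quadratic or entropy, plus $3n$ times the row residual | – | $\Theta(\sqrt n)$ |
| Birkhoff polytope, quadratic or entropy | $O(n)$ | $\Theta(\sqrt n)$ |

## 2 RELATED WORK

### 2.1 Exact Penalties and Error Bounds

Over the Birkhoff polytope, a penalty is exact once it makes the objective strictly concave (Bazaraa & Sherali, 1982; Jiang et al., 2016; Liu et al., 2024a). The required weight is governed by a Hessian eigenvalue, which can have order $n^2$ on normalized instances. Error bounds give a second route (Liu et al., 2024a). In particular, the inequality $\max_P\langle X,P\rangle\ge\|X\|_F^2$ of Marcus & Ree (1959) yields the $O(n)$ entry in Table 1.

For square column-stochastic matrices, Liu et al. (2024b, Theorem 1) bound the Frobenius distance to the permutations by $11\sqrt n\,\|X^\top X-I\|_1$. Proposition 4.3 replaces $11\sqrt n$ by $3$ and controls the larger $\ell_1$ distance.

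### 2.2 Finite Sinkhorn Normalization

The closest work is Anonymous (2026). We use its observation that each final column normalizer is at most the reciprocal of the column maximum, and its argument for passing from rounding bounds to latent exactness. When a nonnegative matrix cannot be scaled, Sinkhorn iterates can alternate between limits with rectangular blocks (Aas, 2012; Hayashi et al., 2022). Our extremal assignments are simple limits of this kind.

### 2.3 Rounding Fractional Matchings

Arora et al. (2002) round fractional matchings while approximately preserving linear constraints, and obtain an additive approximation for QAP. We borrow their scheme of rounding one binary digit at a time and breaking long alternating cycles. Related constructions appear in Fischer (2017) and Bansal (2018). Choosing the better of two alternating directions follows pipage rounding (Ageev & Sviridenko, 2004). Exact penalization needs an error proportional to $Q(X)$, however small $Q(X)$ is. Our contribution to this line is such an estimate with a coefficient of optimal order.

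## 3 SINKHORN-REPARAMETERIZED QUADRATIC ASSIGNMENT

We assume $n\ge3$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are taken entrywise, and logarithms are natural.

### 3.1 Objectives and Integrality Functions

Write $\mathcal P_n$ for the permutation matrices, $\mathcal B_n$ for the doubly stochastic matrices, and $\mathcal C_n$ for the nonnegative matrices with column sums at most one. The objective and its optimum are

$$f(X)=\operatorname{tr}(FXDX^\top)+\langle C,X\rangle,\qquad v^\star=\min_{P\in\mathcal P_n}f(P).$$

For $G,b>0$, let $\mathcal F_n(G,b)$ consist of the objectives with

$$\sup_{X\in\mathcal C_n}\|\nabla f(X)\|_\infty\le G,\qquad \|F\|_\infty\|D\|_\infty\le b.$$

Since $\nabla f(X)=FXD+F^\top XD^\top+C$, one may take $G=2nb+\|C\|_\infty$. Normalized instances therefore lie in $\mathcal F_n(3n,1)$. The SRPD analysis uses the gradient bound $M$ over the whole cube $[0,1]^{n\times n}$. This is also a valid choice of $G$, but it can have order $n^2$. The change of domain alone accounts for one factor of $n$ in the first two rows of Table 1.

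Following that analysis, call a continuous $h:[0,1]\to\mathbb R_+$ *admissible* if it vanishes exactly at $0$ and $1$ and $\kappa_h:=\sup_{0<x<1}x(1-x)/h(x)$ is finite. Set $H_h(X)=\sum_{i,j}h(X_{ij})$, so that $Q\le\kappa_hH_h$. The two *standard violations* are

$$h_{\rm quad}(x)=x(1-x),\qquad h_{\rm ent}(x)=-x\log x-(1-x)\log(1-x).$$

Their constants $\kappa_h$ are $1$ and $1/(4\log2)$, both attained at $x=1/2$ (see Appendix A.2).

### 3.2 Finite Normalization and the Cross Violation

Let $T_r$ and $T_c$ divide each row and each column, respectively, by its sum. For $Z\in\mathbb R^{n\times n}$ and $K\ge1$, put

$$R=T_r(T_cT_r)^{K-1}(\exp Z),\qquad X=\mathcal S_K(Z)=T_c(R),\qquad c_j=\sum_iR_{ij},$$

where the exponential is entrywise. Then $R$ is row-stochastic, $X$ is column-stochastic, and $R_{ij}=c_jX_{ij}$. The residual of a column-stochastic matrix is $r_{\mathcal B}(X)=\|X\mathbf 1-\mathbf 1\|_1$.

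We define the *cross violation*

$$V(Z):=\sum_{i,j}R_{ij}(1-X_{ij})=n-\langle R,X\rangle.$$

It is smooth in $Z$, uses only matrices already computed in the forward pass, and equals $Q(X)$ when $R$ is doubly stochastic.

The decoder $P_G$ selects a largest entry, deletes its row and column, and repeats. All our upper bounds hold for every choice among ties.

## 4 THEORETICAL ANALYSIS

Section 4.1 treats the distance to the decoded permutation, Section 4.2 treats rounding in objective value, and Section 4.3 derives the penalty thresholds. Appendix A contains the proofs.

### 4.1 Sharp and Dimension-Free Recovery

For concave admissible $h$ and $2\le d\le n$, define

$$\kappa_{h,d}:=\frac{1-1/d}{d\,h(1/d)}\le\kappa_h,\qquad \bar d:=\min\{d,n-1\},$$

$$\Gamma_h:=2\max_{2\le d\le n}(\bar d+1)\kappa_{h,d},\qquad \Gamma'_h:=2\max_{2\le d\le n}\bar d\,\kappa_{h,d}.$$

**Theorem 4.1 (Sharp finite-Sinkhorn recovery).** *Let $h$ be concave and admissible, and fix $K\ge1$. Every $X=\mathcal S_K(Z)$ satisfies*

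$$\|X-P_G(X)\|_1\le\Gamma_hH_h(X),\qquad r_{\mathcal B}(X)\le\Gamma'_hH_h(X).$$

*Both constants are optimal within a factor $1+1/(n(n-2))$, even if $P_G(X)$ is replaced by a nearest permutation. They are exactly optimal when $\kappa_{h,n}\le\kappa_{h,n-1}$. This includes the standard violations, for which $\Gamma'_h=(1-1/n)\Gamma_h$ and*

$$\Gamma_{\rm quad}=2n,\qquad \Gamma_{\rm ent}=\frac{2\left(1-(n-1)^{-2}\right)}{h_{\rm ent}(1/(n-1))}=(2+o(1))\frac n{\log n}.$$

The previous constants were $4n$ and $n/\log2$. If $h$ is admissible but not concave, we set $\Gamma_h:=2n\kappa_h$, and the decoding bound follows from the quadratic case.

Theorem 4.1 shows that no finite number of cycles removes the dimension from these uniform bounds. The cross violation removes it after a single cycle.

**Theorem 4.2 (Dimension-free recovery).** *For every $K\ge1$ and $X=\mathcal S_K(Z)$,*

$$\|X-P_G(X)\|_1\le3V(Z),\qquad \|X-P_G(X)\|_1\le2\Big(1+\max_jc_j\Big)Q(X).$$

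*If $Q(X)<1$, then also*

$$\|X-P_G(X)\|_1\le2Q(X)+\frac{2Q(X)}{1-Q(X)}.$$

*The constant $3$ is optimal for all $n$ and $K$. For each integer $2\le d\le n-1$, the other two bounds approach equality along a sequence with $\max_jc_j\to d$ and $Q(X)\to1-1/d$.*

The SRPD analysis gives the local estimate $2Q(X)$ for $Q(X)<1/2$. The last bound extends dimension-free control to $Q(X)<1$, and its sharpness shows that this range is maximal.

Two further bounds require no Sinkhorn structure.

**Proposition 4.3 (Greedy recovery for stochastic matrices).** *Every column-stochastic $X$ satisfies $\|X-P_G(X)\|_1\le3\|X^\top X-I\|_1$. Every $X\in\mathcal B_n$ satisfies $\|X-P_G(X)\|_1\le\frac83Q(X)$, and the constant $8/3$ is optimal.*

Since $f$ is $G$-Lipschitz on $\mathcal C_n$ in the $\ell_1$ norm, Theorems 4.1 and 4.2 give

$$f(P_G(X))\le f(X)+G\min\{\Gamma_hH_h(X),\,3V(Z)\}.\tag{1}$$

SRPD returns the best permutation that it decodes. Its output is thus bounded by the right side of (1) at every inspected state, with no change to the algorithm.

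### 4.2 Objective-Guided Rounding

If a decoder returns $P$ without consulting $f$, the linear objective with $C=G(2P-\mathbf 1\mathbf 1^\top)$ gives

$$f(P)-f(X)=G\|X-P\|_1\ge GQ(X).\tag{2}$$

A decoder that evaluates $f$ can do much better when $b\ll G$. Put

$$\tau:=\min\{16\sqrt{Gb},\,2nb\}.$$

**Theorem 4.4 (Square-root rounding).** *Let $f\in\mathcal F_n(G,b)$ and let $X$ be column-stochastic. There is a permutation $P_f(X)$ with*

$$f(P_f(X))\le f(X)+G\,r_{\mathcal B}(X)+\tau Q(X).\tag{3}$$

*For each integer $L\ge1$, a deterministic procedure achieves (3) up to an additive error $(2G+\tau)n^22^{-L}$. It uses $O(n^2L)$ evaluations of $f$ and a number of further operations polynomial in $n$ and $L$.*

*Conversely, if $G\ge12b$, there are $f\in\mathcal F_n(G,b)$ and a fractional $X\in\mathcal B_n$ with $v^\star\ge f(X)+\tau Q(X)/112$.*

On normalized instances, $\tau<28\sqrt n$.

### 4.3 Exact Penalization and Optimal Thresholds

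For a coefficient matrix $\Lambda$ and $X=\mathcal S_K(Z)$, consider three latent objectives. Formulation (a) is the one studied by Anonymous (2026), whose threshold is $4n\kappa_hM$.

| | $J(Z)$ | Violation $\Psi$ | Threshold $\rho_*$ | Decoder $\widehat P$ |
|---|---|---|---|---|
| (a) | $f(X)+\langle\Lambda,h(X)\rangle$ | $H_h(X)$ | $G\Gamma_h$ | $P_G(X)$ |
| (b) | $f(X)+\sum_{i,j}\Lambda_{ij}R_{ij}(1-X_{ij})$ | $V(Z)$ | $3G$ | $P_G(X)$ |
| (c) | $f(X)+G\,r_{\mathcal B}(X)+\langle\Lambda,h(X)\rangle$ | $H_h(X)$ | $\kappa_h\tau$ | $P_f(X)$ |

**Theorem 4.5 (Exactness and decoded accuracy).** *Let $f\in\mathcal F_n(G,b)$, let $h$ be admissible, and fix $K\ge1$. In each formulation, if $\rho:=\min_{i,j}\Lambda_{ij}>\rho_*$, then*

$$J(Z)\ge f(\widehat P)+(\rho-\rho_*)\Psi\qquad\text{for all }Z.\tag{4}$$

*The infimum of $J$ equals $v^\star$ and is not attained. Any $Z$ with $J(Z)\le v^\star+\varepsilon$ satisfies $f(\widehat P)\le v^\star+\varepsilon$ and $\Psi\le\varepsilon/(\rho-\rho_*)$.*

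*Moreover, for $\rho>\kappa_h\tau$, the minimizers of $f(X)+\langle\Lambda,h(X)\rangle$ over $\mathcal B_n$ are exactly the optimal permutations.*

**Theorem 4.6 (Necessity of the thresholds).** *Let $h$ be a standard violation, fix $K\ge1$, and take $\Lambda=\rho\mathbf 1\mathbf 1^\top$.*

1. *In (a) and (b), if $\rho<\rho_*$, then $J(Z)<f(P_G(X))$ for some $f\in\mathcal F_n(G,b)$ and some $Z$.*
2. *Some $f\in\mathcal F_n(G,b)$ has $\inf J<v^\star$ if $\rho<(1-1/n)\rho_*$ in (a), if $\rho<2G$ in (b), or if $G\ge12b$ and $\rho<\rho_*/112$ in (c). In the last case, exactness also fails over $\mathcal B_n$.*
3. *On normalized instances, the worst-case weights needed for the penalized infimum to equal $v^\star$ have the orders in Table 1.*

## 5 CONCLUSION

Greedy decoding attains the optimal worst-case recovery constants for both SRPD violations. Those constants grow with $n$ because one fractional column can serve many rows. The cross violation counts these rows and has a constant recovery ratio. Once the row residual is paid for separately, an integrality weight of order $\sqrt n$ is necessary and sufficient on normalized instances. These results concern decoding and global penalized values. They do not establish convergence of the adaptive primal–dual iteration, and we have not tested the new penalties experimentally.

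## A PROOFS FOR THE THEORETICAL RESULTS

Appendix A.1 analyzes the greedy decoder. Appendices A.2 and A.3 prove the recovery bounds, A.4 and A.5 prove the rounding theorem, and A.6 treats penalization.

### A.1 Greedy Decoding and Row Maxima

For a column-stochastic $X$, write $r_i$ for its row sums and set

$$\mu_i=\max_jX_{ij},\qquad m_j=\max_iX_{ij},\qquad \mu=\|X\|_\infty,$$

$$A=\sum_i(1-\mu_i),\qquad E=\sum_j(1-m_j).$$

Every permutation $P$ satisfies $\|X-P\|_1=2(n-\langle X,P\rangle)$, because both matrices have total mass $n$. Put $\ell=\frac12\|X-P_G(X)\|_1$.

**Lemma A.1 (Greedy loss).** *For every column-stochastic $X$,*

$$\ell\le\tfrac32A,\qquad \ell\le E+A-(1-\mu),\qquad \tfrac12r_{\mathcal B}(X)\le A-(1-\mu).$$

*Proof.* Relabel rows and columns so that the $i$th selection is $(i,i)$, and write $a_i=X_{ii}$. The greedy rule gives

$$X_{ij}\le a_{\min\{i,j\}},\qquad \ell=A+\sum_i(\mu_i-a_i).\tag{5}$$

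Call row $i$ *displaced* if $a_i<\mu_i$, and assign each displaced row to one column in which it attains its maximum. Let $S_j$ be the set of rows assigned to column $j$. By (5), each $i\in S_j$ has $i>j$ and $\mu_i\le a_j$. In particular,

$$S_n=\emptyset,\qquad a_j+\sum_{i\in S_j}\mu_i\le1.\tag{6}$$

For the first bound, put $p_i=\frac12\min\{a_i,1-a_i\}$. Put $\gamma_i=\frac12(3\mu_i-1)_+$ for displaced rows and $\gamma_i=0$ otherwise. Every row satisfies

$$\mu_i-a_i+p_i\le\tfrac12(1-\mu_i)+\gamma_i.\tag{7}$$

If $\mu_i=a_i$, this follows from $p_i\le(1-a_i)/2$. Otherwise, the left side is at most $\mu_i=\frac12(1-\mu_i)+\frac12(3\mu_i-1)$.

By (6) and $\mu_i\le a_j$, at most one $i\in S_j$ has $\mu_i>1/3$. Such a row has $\mu_i\le\min\{a_j,1-a_j\}\le1/2$, so $\gamma_i\le\mu_i/2\le p_j$. Hence $\sum_i\gamma_i\le\sum_jp_j$. Summing (7) gives $\sum_i(\mu_i-a_i)\le A/2$, and (5) proves the first bound.

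For the second, column $j$ attains its maximum outside $S_j$, since $j\notin S_j$ and its entries in $S_j$ are at most $a_j$. Thus $\sum_{i\in S_j}\mu_i\le1-m_j$, and

$$\sum_i(\mu_i-a_i)\le\sum_{j<n}(1-m_j)\le E-(1-\mu).$$

For the third, $\sum_ir_i=n$ gives $\frac12r_{\mathcal B}(X)=\sum_i(1-r_i)_+$. The $i$th term is at most $1-\mu_i$, and the term of some row $i_0$ is zero. The sum is therefore at most $A-(1-\mu_{i_0})\le A-(1-\mu)$. ∎

### A.2 Sharp Recovery Constants

*Proof of Theorem 4.1.* **Upper bounds.** The entries of $R$ are at most one, so $c_j\le1/m_j$ (Anonymous, 2026, Lemma A.4). Since each row of $R$ sums to one,

$$1-\mu_i\le\sum_jR_{ij}(1-X_{ij})\le\sum_j\sum_{i'\ne i}\frac{X_{ij}X_{i'j}}{m_j}\le w_i,\tag{8}$$

where $w_i:=\sum_j\sum_{i'\ne i}\min\{X_{ij},X_{i'j}\}$.

Sort column $j$ as $x_1\ge\dots\ge x_n$, set $x_{n+1}=0$, and let $\lambda_{jd}=d(x_d-x_{d+1})$. These weights are nonnegative and sum to one. They express the column as a convex combination of the uniform distributions on its $d$ largest positions. The smaller of two entries $x_s,x_t$ equals $\sum_{d\ge\max\{s,t\}}\lambda_{jd}/d$.

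With $\nu_d=\sum_j\lambda_{jd}$, it follows that

$$E=\sum_d\nu_d\Big(1-\frac1d\Big),\qquad \sum_iw_i=\sum_d\nu_d(d-1),\qquad w_i\ge\frac{n-1}n\nu_n\quad\text{for all }i.$$

Sum (8) over all rows except one that contains the entry $\mu$. This gives

$$A-(1-\mu)\le\sum_d\nu_d(d-1)-\frac{n-1}n\nu_n=\sum_d\nu_d\,\bar d\Big(1-\frac1d\Big).$$

Lemma A.1 now yields

$$\ell\le\sum_{d\ge2}\nu_d(\bar d+1)\Big(1-\frac1d\Big),\qquad \tfrac12r_{\mathcal B}(X)\le\sum_{d\ge2}\nu_d\,\bar d\Big(1-\frac1d\Big).$$

Jensen's inequality for the same convex combinations gives $H_h(X)\ge\sum_{d\ge2}\nu_d\,d\,h(1/d)$. A termwise comparison proves both upper bounds.

**Lower bounds.** For $2\le d\le n-1$, let $X^{(d)}$ be block diagonal with three blocks: a $1\times d$ block of ones, a $d\times1$ block with entries $1/d$, and an identity of order $n-d-1$. Row normalization changes the entries of the first two blocks to $1/d$ and $1$. Column normalization restores them.

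Both operations are continuous at nonnegative matrices without zero rows or columns. For $Z_\epsilon=\log(X^{(d)}+\epsilon\mathbf 1\mathbf 1^\top)$ and fixed $K$, we therefore have $X\to X^{(d)}$ and $R\to T_r(X^{(d)})$ as $\epsilon\downarrow0$. Along this sequence,

$$H_h\to d\,h(1/d),\quad Q\to1-\frac1d,\quad V\to d-1,\quad r_{\mathcal B}\to2(d-1),\quad \max_jc_j\to d.\tag{9}$$

A permutation uses at most one entry of each rectangular block, and it can use one of each together with the identity block. Hence

$$\min_{P\in\mathcal P_n}\|X-P\|_1\to2\Big(d-\frac1d\Big).\tag{10}$$

The two optimal constants are thus at least $2(d+1)\kappa_{h,d}$ and $2d\kappa_{h,d}$ for all $2\le d\le n-1$.

The indices $d=n-1$ and $d=n$ have the same $\bar d$, which proves optimality when $\kappa_{h,n}\le\kappa_{h,n-1}$. In general, concavity and $h(0)=0$ make $d\,h(1/d)$ nondecreasing, so

$$\frac{\kappa_{h,n}}{\kappa_{h,n-1}}\le\frac{1-1/n}{1-1/(n-1)}=1+\frac1{n(n-2)}.$$

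**Standard violations.** For $h_{\rm quad}$, every $\kappa_{h,d}$ equals one. For entropy, the function

$$\frac{h_{\rm ent}(x)}{x(1-x)}=\sum_{t\ge1}\frac{x^{t-1}+(1-x)^{t-1}}t$$

is convex and symmetric about $1/2$. It is therefore minimized at $1/2$, and $\kappa_{h,d}$ is nonincreasing in $d$.

Both violations increase on $[0,1/2]$. Consequently $(d+1)\kappa_{h,d}=(1-d^{-2})/h(1/d)$ and $d\kappa_{h,d}=(1-d^{-1})/h(1/d)$ increase with $d$. The maxima defining $\Gamma_h$ and $\Gamma'_h$ are attained at $d=n-1$, which gives the stated formulas. ∎

### A.3 Dimension-Free Bounds

*Proof of Theorem 4.2.* Summing the first inequality in (8) gives $A\le V$. Lemma A.1 then gives $2\ell\le3V$.

Let $q_j=1-\sum_iX_{ij}^2$. Then $Q=\sum_jq_j$, $V=\sum_jc_jq_j$, and $1-m_j\le q_j$. By Lemma A.1,

$$\ell\le E+A\le Q+V\le\Big(1+\max_jc_j\Big)Q.$$

If $Q<1$, then $c_j\le1/m_j\le1/(1-Q)$, which gives the third bound. All sharpness statements follow from (9) and (10), with $d=2$ for the constant $3$. ∎

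*Proof of Proposition 4.3.* The matrix $X^\top X$ is nonnegative and has diagonal entries at most one. Hence

$$\|X^\top X-I\|_1=\sum_i\Big(1+r_i^2-2\sum_jX_{ij}^2\Big)\ge\sum_i(1+r_i^2-2\mu_ir_i)\ge\sum_i(1-\mu_i^2)\ge A.$$

Lemma A.1 proves the first claim.

Now let $X\in\mathcal B_n$, labeled as in (5). For $i\ne j$, the entry $X_{ij}$ shares a row or column with $a=a_{\min\{i,j\}}$. Thus

$$X_{ij}\le\min\{a,1-a\}\le\frac14+\frac a2\le\frac{1+4a_i}8+\frac{1+4a_j}8.$$

Multiply by $X_{ij}$ and sum. Row $i$ and column $i$ each have off-diagonal mass $1-a_i$, so

$$\|X\|_F^2\le\sum_i\Big(a_i^2+\frac{(1-a_i)(1+4a_i)}4\Big)=n-\frac34\ell.$$

Since $Q=n-\|X\|_F^2$, we obtain $2\ell\le\frac83Q$. For equality, take the direct sum of $I_{n-3}$ and

$$\frac12\begin{pmatrix}1&0&1\\0&1&1\\1&1&0\end{pmatrix}.$$

Here $Q=3/2$, and the decoder may select the diagonal, with error $4$. ∎

### A.4 Rounding One Binary Digit

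Let $\mathcal D_n\subset\mathcal C_n$ be the nonnegative matrices whose row and column sums are all at most one. Define

$$\tilde f(W)=f(W)+G\Big(n-\sum_{i,j}W_{ij}\Big),\qquad \Phi_\rho=\tilde f+\rho Q.$$

On $\mathcal C_n$, every partial derivative of $\tilde f$ lies in $[-2G,0]$. Within this set, raising entries never increases $\tilde f$, and lowering entries costs at most $2G$ per unit of mass. On column-stochastic matrices, $\tilde f=f$.

**Lemma A.2 (One digit).** *Let $\delta=2^{-t}$ for an integer $t\ge1$, and let $W\in\mathcal D_n$ have entries in $\delta\mathbb Z$. In each case below there is $W'\in\mathcal D_n$ with entries in $2\delta\mathbb Z$ that satisfies the stated bound.*

1. *If $\rho\ge2nb$, then $\Phi_\rho(W')\le\Phi_\rho(W)$.*
2. *If $G\ge16b$ and $\rho\ge0$, then $\Phi_\rho(W')\le\Phi_{\rho+\eta_t}(W)$, where $\eta_t=3\sqrt{2Gb\delta}/(1-\delta)$.*

*Proof.* **Decomposition.** Form the bipartite graph on rows and columns whose edges are the entries that are odd multiples of $\delta$. These entries lie in $[\delta,1-\delta]$, so their number $N$ satisfies

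$$N\le\frac{Q(W)}{\delta(1-\delta)}.\tag{11}$$

Remove simple cycles until a forest remains, and then remove leaf-to-leaf paths until no edge remains. Call these cycles and paths *pieces*. Each piece has at most $2n$ edges, and each cycle has even length.

A vertex is an endpoint of at most one path, and only if its original degree is odd. In that case its row or column sum is an odd multiple of $\delta$, hence at most $1-\delta$.

**Update.** We will designate some edges as *cuts*. Deleting the cuts from a piece leaves components that we call *runs*. A piece without cuts is a single run. First decrease every cut entry by $\delta$. Then process the runs in turn, adding $+\delta$ and $-\delta$ alternately along each.

For either alternation on each run, the resulting entries are nonnegative multiples of $2\delta$. Two consecutive edges of a piece make a nonpositive total change at their common vertex, because either one is a cut or they receive opposite changes. The last edge at a path endpoint adds at most $\delta$, which that vertex can absorb. Thus $W'\in\mathcal D_n$.

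Let $\pm U$ be the two alternations on a run of $s$ edges. At any current matrix $\widehat W$,

$$\frac{\Phi_\rho(\widehat W+U)+\Phi_\rho(\widehat W-U)}2-\Phi_\rho(\widehat W)=\operatorname{tr}(FUDU^\top)-\rho\|U\|_F^2\le(bs-\rho)s\delta^2.\tag{12}$$

Here we used $|\operatorname{tr}(FUDU^\top)|\le b\|U\|_1^2$. Choose the alternation with the smaller value of $\Phi_\rho$. In case 1 we make no cuts, and (12) proves the claim since $s\le2n$.

**Choice of cuts in case 2.** Put $k=\sqrt{2G/(b\delta)}\ge8$ and $p=\lceil k\rceil$. A piece with $m\le2k$ edges is left uncut. By (12), it increases $\Phi_\rho$ by at most $2bkm\delta^2$.

In a piece with $m>2k$ edges, mark the edges in positions $1,1+p,1+2p,\dots$. There are $\lceil m/p\rceil\le3m/(2k)$ marks, and any $p$ consecutive edges contain one. Adjacent entries sum to at most one. For each mark, we can therefore cut an edge of value at most $1/2$, either the marked edge or a neighbor of it in the piece.

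Any $p+2$ consecutive edges contain a mark together with both its neighbors, and hence a cut. Every run thus has at most $p+1\le k+2\le5k/4$ edges.

Lowering a cut entry does not increase $Q$, and it increases $\tilde f$ by at most $2G\delta=bk^2\delta^2$. The total cost of the piece is at most

$$\frac{3m}{2k}\,bk^2\delta^2+\frac{5k}4\,bm\delta^2\le3bkm\delta^2.$$

Summing over the pieces and using (11) gives

$$\Phi_\rho(W')-\Phi_\rho(W)\le3bk\delta^2N\le\eta_tQ(W).\qquad∎$$

### A.5 The Square-Root Bound

*Proof of Theorem 4.4.* **Removing row excess.** In each row of $X$ with sum above one, order the entries as $x_1\ge x_2\ge\cdots$. Let $s\ge2$ be the first index at which the partial sum exceeds one. Keep the earlier entries, replace $x_s$ by $y=1-\sum_{i<s}x_i$, and set the later entries to zero.

Since $0\le y\le x_s$ and $y\le1-x_1\le1-x_s$, we have $y(1-y)\le x_s(1-x_s)$. The resulting $W\in\mathcal D_n$ therefore has $Q(W)\le Q(X)$. The removed mass is $r_{\mathcal B}(X)/2$, so

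$$\Phi_\tau(W)\le f(X)+G\,r_{\mathcal B}(X)+\tau Q(X).\tag{13}$$

Round all entries down to multiples of $2^{-L}$. This gives $W_L\in\mathcal D_n$ with

$$\Phi_\tau(W_L)\le\Phi_\tau(W)+(2G+\tau)n^22^{-L}.\tag{14}$$

**Reaching an integral matrix.** We construct an integral $W_0\in\mathcal D_n$ with $\tilde f(W_0)\le\Phi_\tau(W_L)$. There are three cases.

If $\tau=2nb$, apply case 1 of Lemma A.2 with $\rho=\tau$ for $t=L,\dots,1$.

If $\tau=16\sqrt{Gb}$ and $G\ge16b$, put $\rho_0=0$ and $\rho_t=\eta_1+\dots+\eta_t$. For $t=L,\dots,1$, case 2 of the lemma gives $W_{t-1}$ with $\Phi_{\rho_{t-1}}(W_{t-1})\le\Phi_{\rho_t}(W_t)$. Hence $\tilde f(W_0)\le\Phi_{\rho_L}(W_L)$, and

$$\rho_L\le3\sqrt{2Gb}\Big(\sqrt2+\frac43\sum_{t\ge2}2^{-t/2}\Big)=(10+4\sqrt2)\sqrt{Gb}<\tau.$$

If $\tau=16\sqrt{Gb}$ and $G<16b$, lower all entries of $W_L$ that are at most $1/2$ to zero. Their total mass is at most $2Q(W_L)$. The remaining entries occupy distinct rows and columns, and we raise them to one. The increase in $\tilde f$ is at most $4GQ(W_L)\le\tau Q(W_L)$.

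**Completion.** Extend $W_0$ to any permutation $P$. Then $f(P)=\tilde f(P)\le\tilde f(W_0)$, and (13) and (14) give the algorithmic bound. Each level has at most $n^2$ runs, each requiring two evaluations of $f$. Since $\mathcal P_n$ is finite, some permutation is returned for infinitely many $L$, and it satisfies (3).

**Lower bound.** Take an even $k$ with $2\le k\le n$. Let $u\in\mathbb R^n$ alternate between $1$ and $-1$ on the first $k$ coordinates and vanish elsewhere. Let the permutation matrix $\Pi$ shift those coordinates cyclically and fix the others. Define

$$\Sigma=\operatorname{diag}(u)^2,\qquad D=uu^\top-\Sigma,\qquad F=bD.$$

Set $C_{ij}=0$ on the support of $I+\Pi$ and $C_{ij}=2bk^2$ elsewhere. The gradient entries on $\mathcal C_n$ have absolute value at most $2bk^2+2bk\le3bk^2$.

The only permutations supported on $I+\Pi$ are $I$ and $\Pi$. Since $\Pi u=-u$, both have value $bk(k-1)$. Every other permutation has value at least $2bk^2-bk(k-1)$. Thus $v^\star=bk(k-1)$.

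The matrix $X^\circ=(I+\Pi)/2\in\mathcal B_n$ satisfies $X^\circ u=(X^\circ)^\top u=0$. Therefore

$$f(X^\circ)=b\operatorname{tr}\big(\Sigma X^\circ\Sigma(X^\circ)^\top\big)=\frac{bk}2,\qquad Q(X^\circ)=\frac k2,$$

and

$$v^\star-f(X^\circ)=b(2k-3)\,Q(X^\circ).\tag{15}$$

For $G\ge12b$, put $\theta=\min\{n,\sqrt{G/(3b)}\}\ge2$ and choose the largest even $k\le\theta$. Then $f\in\mathcal F_n(G,b)$ and

$$b(2k-3)\ge\frac{bk}2\ge\frac{b\theta}4\ge\frac\tau{112}.\qquad∎$$

### A.6 Exact Penalization

*Proof of Theorem 4.5.* We follow the transfer argument of Anonymous (2026, Appendix A.10). The terms weighted by $\Lambda$ are nonnegative, so their weighted sum is at least $\rho\Psi$. Inequality (4) then follows from (1) in formulations (a) and (b), and from (3) and $Q\le\kappa_hH_h$ in (c).

Since $f(\widehat P)\ge v^\star$, inequality (4) gives both accuracy statements. It also gives $J(Z)>v^\star$, because all entries of $R$ and $X$ lie in $(0,1)$ and hence $\Psi>0$.

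For an optimal permutation $P^\star$, let $X_\epsilon=(1-\epsilon)P^\star+\epsilon\mathbf 1\mathbf 1^\top/n$. At $Z=\log X_\epsilon$ we have $R=X=X_\epsilon$ and zero residual. All penalties tend to zero as $\epsilon\downarrow0$, so $\inf J=v^\star$.

On $\mathcal B_n$, inequality (3) gives

$$f(X)+\langle\Lambda,h(X)\rangle\ge v^\star+(\rho-\kappa_h\tau)H_h(X).$$

Optimal permutations attain $v^\star$, and $H_h$ vanishes on $\mathcal B_n$ only at permutations. This proves the last assertion. ∎

*Proof of Theorem 4.6.* For part 1, the optimality statements in Theorems 4.1 and 4.2 supply $Z$ with $G\|X-P_G(X)\|_1>\rho\Psi$. The objective in (2), with $P=P_G(X)$, then has $J(Z)<f(P_G(X))$.

For part 2 in (a) and (b), take $F=D=0$, and let $C$ equal $-G$ in the first row and $G$ elsewhere. All permutations have value $v^\star=G(n-2)$, whereas

$$f(X^{(d)})=v^\star-2G(d-1).$$

By (9), formulation (a) has $\inf J<v^\star$ when $\rho<2Gd\kappa_{h,d}$. At $d=n-1$ this bound equals $(1-1/n)G\Gamma_h$. Formulation (b) has $\inf J<v^\star$ when $\rho<2G$.

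For (c), use the instance in (15). The entries of $X^\circ$ lie in $\{0,1/2,1\}$, so $Q(X^\circ)=\kappa_hH_h(X^\circ)$ for both standard violations. Its penalized value is below $v^\star$ when $\rho<\kappa_hb(2k-3)$, and in particular when $\rho<\kappa_h\tau/112$. This proves failure over $\mathcal B_n$. The matrix $X^\circ$ is a limit of positive doubly stochastic matrices, each of which is an output of $\mathcal S_K$ with zero residual. Exactness therefore fails in (c) as well.

For part 3, the upper bounds follow from Theorem 4.5 with $G=3n$ and $b=1$. For the lower bounds in (a) and (b), use the linear instance above with entries $\pm n$. For (c) and $\mathcal B_n$, let $n\ge8$ and use (15) with $b=1$ and the largest even $k\le\sqrt{n/2}$. These instances are normalized, and they require weights of orders $n^2$, $n^2/\log n$, $n$ and $\sqrt n$, as listed in Table 1. ∎
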